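# One Safe Score for Every Best-of-$n$: Tight Limits on Decoder-Agnostic Reward Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe inference-time alignment supplies a decoder with a score that trades reward against cost under an expected-cost budget. Lagrangian Reward Augmentation (LARA) calibrates the score $r-\lambda c$ once and offers it to any decoder. We determine how much reward this reuse must sacrifice among Best-of-$n$ decoders, even if the score is an arbitrary randomized function designed with full knowledge of the problem.

Suppose that rewards lie in $[0,1]$, costs lie in $[-1,1]$, and the reference policy meets the budget. Require one score to meet the budget for every $n$, and give it $M$ times as many candidates as an optimally recalibrated competitor. For every integer $M\ge1$, the worst-case regret of the best score is exactly $1/(eM)$. For scores of the form $r-\lambda c$, it is $1$.

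If the competitor has at most $H$ candidates, or the budget has Slater margin $1/H$, there is a sharp transition as $H\to\infty$. At $M=\theta\ln H$, the regret has order $1/\ln H$ for fixed $0<\theta<1$ and is polynomially small in $H$ for fixed $\theta>1$. The bounds extend, with an explicit rescaling of $M$, to unsafe reference policies when all deployed pools are larger than one that can meet the budget. Our upper bounds count candidates, and do not count the work of evaluating the score.

## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) trains a language model against a learned reward (Ouyang et al., 2022). Because helpful responses can also be harmful, Safe RLHF adds a cost model and bounds its expectation (Dai et al., 2023). Inference-time methods pursue the same goals with the model frozen. The simplest is Best-of-$n$, which draws $n$ candidates and returns the one with the highest score (Stiennon et al., 2020).

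Chittepu et al. (2026) connect these approaches through LARA. They calibrate a multiplier $\lambda$ from the dual of the Safe RLHF problem and pass $r-\lambda c$ to an existing decoder. They present this calibration as decoder-agnostic. For Best-of-$n$, they advise using a pool at least as large as the calibration pool. A reusable score is attractive because its designer need not know how much computation each user will spend.

However, changing $n$ changes the policy that a score induces. A large pool may reliably contain very safe responses, which leave room in the budget for helpful but costly ones. A small pool may contain only the costly ones. One could hope to resolve this conflict through better calibration, prompt-dependent multipliers, or nonlinear penalties. We ask how far all such improvements can go together. We therefore allow every score, require it to be safe at all deployed pool sizes, and compare it with the best safe rule designed for one pool size.

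We make three contributions, all for rewards in $[0,1]$ and costs in $[-1,1]$. We state them here for a reference policy that meets the budget; Section 3 also treats unsafe reference policies.

First, we prove a worst-case regret lower bound of $1/(eM)$ for every score that receives $M$ times as many candidates, where $M$ is a positive integer. We construct one score per instance that matches this bound for all $M$ simultaneously. With equal pools, the price of reuse is exactly $1/e$.

Second, we show that bounding the competitor's pool by $H$, or assuming a Slater margin $1/H$, improves the order of the regret only when $M$ reaches $(1+o(1))\ln H$.

Third, we show that LARA's family of scores can lose almost all the attainable reward, however its multiplier is chosen.

## 2 Background

### 2.1 Safe RLHF

An *instance* consists of a prompt distribution $D_x$, a reference policy $\pi_{\rm ref}$, a reward $r(x,y)\in[0,1]$, a cost $c(x,y)\in[-1,1]$, and a budget $\tau$. Prompts and responses are countable. For a policy $\pi$, let $r(\pi)$ and $c(\pi)$ denote expectations over $x\sim D_x$ and $y\sim\pi(\cdot\mid x)$. The policy is *safe* if $c(\pi)\le\tau$. Inequalities between policies are pointwise in $(x,y)$.

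Safe RLHF maximizes KL-regularized reward over safe policies. Under Slater's condition, its solution is a Gibbs tilt of $\pi_{\rm ref}$ by $r-\lambda c$, where $\lambda$ solves a scalar convex problem (X. Huang et al., 2024; Chittepu et al., 2026).

### 2.2 Inference-time Alignment

An *$m$-sample rule* sees the prompt and $m$ independent reference responses, and returns one of them, possibly at random. A union bound shows that its policy satisfies $\pi\le m\pi_{\rm ref}$. The pool size thus limits divergence from the reference, and we use no separate KL penalty.

Whenever a safe $m$-sample rule exists, define
$$V(m)=\max\{r(\pi):\ \pi\text{ is the policy of a safe }m\text{-sample rule}\},$$
and let $\pi_m$ be a maximizer. It exists because the rules form a compact product of simplices on which reward and cost are continuous.

Under strict feasibility, Lagrangian duality shows that the optimal rule returns a maximizer of $r-\lambda_mc$ for some $\lambda_m\ge0$. Thus $V(m)$ is the reward of Lagrangian Best-of-$m$ when its multiplier and tie-breaking are tuned perfectly for that $m$.

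## 3 Method: Tiered Scores

Section 3.1 defines the problem and constructs a score that serves all pool sizes. Section 3.2 states the upper and lower bounds. Proofs are in Appendices B–E.

### 3.1 Model and Construction

A *score* $s$ assigns a real number to each candidate. It may depend on the instance, the prompt, the response, an independent seed for that candidate, and a seed shared by the pool. It may not depend on the other candidates or on their number. Write $\pi_{s,n}$ for Best-of-$n$ under $s$, with ties broken uniformly.

Fix integers $1\le k\le K$. For $\sigma\ge0$, an instance is *$(k,\sigma)$-feasible* if some $k$-sample rule has cost at most $\tau-\sigma$. A score is *$K$-safe* if $\pi_{s,n}$ is safe for every $n\ge K$. On a $(k,0)$-feasible instance, the score $-c$ is always $K$-safe. Define
$$\gamma=\begin{cases}1,&k=1,\\ 1-k/K,&k\ge2.\end{cases}$$
The case $k=1$ is that of a safe reference policy.

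For a sampling overhead $M>0$ and a largest competing pool $N\in\{k,k+1,\dots,\infty\}$, the minimax regret is
$$\mathcal R(M,N,\sigma)=\sup_{(k,\sigma)\text{-feasible}}\ \inf_{K\text{-safe }s}\ \sup_{\substack{k\le m\le N\\ n\ge\max\{K,Mm\}}}\big[V(m)-r(\pi_{s,n})\big].$$
The score is chosen after the instance, so estimation error plays no role.

We first write the standard quantile description of Best-of-$n$ on an exponential scale.

**Lemma 1 (Rank representation).** *For every score $s$, there are policies $(\nu_t)_{t>0}$ such that*
$$\pi_{s,n}=\int_0^\infty ne^{-nt}\nu_t\,dt\qquad\text{for all }n\ge1.$$

Small values of $t$ represent the top of the ranking. The next lemma lets us prescribe that part of the ranking while preserving safety.

**Lemma 2 (Safe completion).** *Consider a $(k,0)$-feasible instance. Let $(\nu_t)_{0<t\le q}$, with $q<\infty$, be a measurable family of policies satisfying*
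$$\int_0^q e^{-t}\nu_t\,dt\le\gamma\pi_{\rm ref},\qquad \int_0^u e^{-t}\big(c(\nu_t)-\tau\big)\,dt\le0\quad\text{for all }u\le q. \tag{1}$$
*Then some $K$-safe score satisfies $r(\pi_{s,n})\ge\int_0^q ne^{-nt}r(\nu_t)\,dt$ for all $n\ge1$.*

In particular, we can place $\pi_{d(t)}$ at position $t$ for a *schedule* $d:(0,q]\to\{k,k+1,\dots\}$. Each $\pi_m$ is safe and at most $m\pi_{\rm ref}$, so (1) follows from
$$\int_0^q d(t)\,dt\le\gamma. \tag{2}$$
All pool sizes therefore compete for a total capacity of $\gamma$.

We allocate this capacity by putting a price on samples. Set $V(0)=0$, and let $f:[0,\infty)\to[0,1]$ be the least concave majorant of $V$ on $\{0,k,k+1,\dots\}$. It is nondecreasing and piecewise linear, and it agrees with $V$ at $0$ and at its breakpoints.

For a price $p>0$, let $\hat m(p)$ be the largest maximizer of $V(m)-pm$ over $m\in\{0,k,k+1,\dots\}$. This is also the largest maximizer of $f(v)-pv$ over $v\ge0$. Hence
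$$\hat m(p)=\int_0^\infty\mathbf 1\{f'(v)\ge p\}\,dv,\qquad V(\hat m(p))=\int_0^\infty f'(v)\mathbf 1\{f'(v)\ge p\}\,dv. \tag{3}$$
Put $a=\max_{m\ge k}V(m)/m\le1$. Then $\hat m(p)\ge k$ for $p\le a$, and $\hat m(p)=0$ for $p>a$. Algorithm 1 lets the price grow linearly down the ranking.

> **Algorithm 1: Tiered score for a candidate $y$ at prompt $x$**
>
> 1. Set $q=\gamma a$ and $d(t)=\hat m(t/\gamma)$ for $0<t\le q$.
> 2. Give $y$ a label $t\in(0,q]$ with density $e^{-t}\pi_{d(t)}(y\mid x)/\pi_{\rm ref}(y\mid x)$. With the remaining probability, leave it unlabeled.
> 3. Return $2+e^{-t}$ if $y$ is labeled, and $-c(x,y)$ otherwise.

Step 2 can be simulated without the density ratio. Propose $t$ from the subprobability density $e^{-t}d(t)$. Insert $y$ at a uniform position among $d(t)-1$ fresh samples, and keep the label if the rule for $\pi_{d(t)}$ selects that position. These auxiliary samples are not counted in $n$. The construction shows what a score can achieve; we do not claim that it is cheap to evaluate.

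### 3.2 Theoretical Results

Define
$$\Phi(z)=\begin{cases}e^{-z},&0\le z\le1,\\ 1/(ez),&z\ge1.\end{cases}$$

**Theorem 3 (Minimax regret of one safe score).** *Fix $1\le k\le K$.*

*(a) On every $(k,0)$-feasible instance, the score of Algorithm 1 is $K$-safe and satisfies*
$$r(\pi_{s,n})\ge V(m)-\Phi(\gamma n/m)\qquad\text{for all }n\ge1,\ m\ge k.$$

*(b) For every $M>0$,*
$$\max_{J\in\{1,2,\dots\}}\frac{e^{-\gamma M/J}}{J}\ \le\ \mathcal R(M,\infty,0)\ \le\ \Phi(\gamma M).$$
*The bounds coincide when $\gamma M\le1$ or $\gamma M$ is an integer. Otherwise their ratio is at most $2/(e\ln2)<1.07$. The lower bound is approached by strictly feasible instances with one prompt and finitely many responses.*

With equal pools, the regret is exactly $e^{-\gamma}$. This equals $1/e$ for a safe reference policy. It equals $1$ when $K=k\ge2$, so some room between the feasible pool size and the smallest deployed pool size is necessary for any nontrivial worst-case guarantee.

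The hard instances use large pools and small margins. The next theorem measures the benefit of excluding either feature. We use the convention $1/0=\infty$.

**Theorem 4 (Sharp overhead threshold).** *Fix $k,K$ with $\gamma>0$, and fix $\theta>0$. Suppose that $H=\min\{N,1/\sigma\}$ is finite and sufficiently large in terms of $k,K,\theta$. Let $M=(\theta/\gamma)\ln H$.*

*(a) If $\theta<1$, then for a constant $b_\theta>0$,*
$$\frac{b_\theta}{\ln H}\le\mathcal R(M,N,\sigma)\le\frac1{e\theta\ln H}.$$

*(b) If $\theta>1$, then $\mathcal R(M,N,\sigma)\le3H^{-(\theta-1)/4}$.*

Below the threshold, the regret has the same order $1/M$ as in the unrestricted problem. Above it, one score nearly matches every recalibrated competitor. We leave the critical case $\theta=1$ open.

## 4 Examples

Two examples, each with one prompt and three responses, address the following questions:

1. Does the conflict between pool sizes appear at ordinary values of $n$?
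2. How do Lagrangian scores compare with the best score?

### 4.1 A Conflict Between Best-of-12 and Best-of-36

Take $\tau=0.003$, which equals the reference cost in this instance.

| Response | Probability | Reward | Cost |
|---|---|---|---|
| $y_-$ | $0.001$ | $0$ | $-1$ |
| $y_0$ | $0.899$ | $0$ | $0$ |
| $y_1$ | $0.100$ | $1$ | $0.04$ |

Best-of-36 with the order $y_-\succ y_1\succ y_0$ has reward $0.999^{36}-0.899^{36}>0.94$ and cost below $0.0024$. Hence $V(36)>0.94$.

Now take any score that is safe at $n=12$. Best-of-12 returns $y_-$ with probability at most $0.012$, so it returns $y_1$ with probability at most $0.015/0.04=3/8$. The winner among 36 candidates must win one of three groups of 12. Its expected reward is therefore at most $1-(5/8)^3<0.76$. With a shared seed, the same bound follows by conditioning and Jensen's inequality. Reuse loses more than $0.18$ here.

### 4.2 Comparison Against Lagrangian Scores

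**Proposition 5.** *For every $K\ge1$ and $0<\varepsilon\le1/2$, there is an instance with a strictly safe reference policy and $\sup_mV(m)\ge1-\varepsilon$, on which every $K$-safe score $s=r-\lambda c$ satisfies*
$$\limsup_{n\to\infty}r(\pi_{s,n})\le4\varepsilon.$$
*This holds even if $\lambda\ge0$ is random and shared by the pool.*

*Proof.* Set $n_0=\max\{K,\lceil2/\varepsilon\rceil\}$, $p=\varepsilon^2/n_0$, and $\tau=\varepsilon^2$. Give $y_-,y_0,y_1$ probabilities $p,\ 1-p-\varepsilon,\ \varepsilon$ and reward–cost pairs $(0,-1),(0,0),(1,\varepsilon)$. The reference cost is $\tau-p$.

As $m\to\infty$, an $m$-sample rule can approach the mixture with weight $\varepsilon$ on $y_-$ and $1-\varepsilon$ on $y_1$. This mixture has negative cost, so $\sup_mV(m)\ge1-\varepsilon$.

Let $\alpha=\Pr(\lambda<1/\varepsilon)$. On this event, $y_1$ outranks $y_0$. A pool of size $n_0$ contains $y_1$ and no $y_-$ with probability at least $1-e^{-2}-\varepsilon^2\ge1/2$. Safety gives $\alpha\varepsilon/2-n_0p\le\tau$, so $\alpha\le4\varepsilon$. When $\lambda\ge1/\varepsilon$, the response $y_-$ outranks $y_1$. Thus $r(\pi_{s,n})\le\alpha+(1-p)^n$. ∎

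The worst-case regret of Lagrangian scores is therefore $1$ for every $M$. On the same instance, Theorem 3(a) gives a safe score whose limiting reward is at least $1-\varepsilon$.

## 5 Conclusion

A score that stays safe across Best-of-$n$ decoders must give up reward in the worst case. For a safe reference policy, rewards in $[0,1]$, and integer overhead $M$, the minimax regret is exactly $1/(eM)$. Bounded pools or a Slater margin improve its order only beyond a logarithmic overhead.

The lower bounds apply to any decoder-agnostic method whose supported decoders include Best-of-$n$ at all $n\ge K$. The upper bounds assume a known instance and make no claim about token-level decoding. When the pool size is known, these results favor calibrating for that size.

## Appendix A: Related Work

X. Huang et al. (2024) use the closed-form dual of constrained alignment to choose multipliers before training. Chittepu et al. (2026) use this dual at inference time and bound the error of the estimated multiplier. Their bound concerns the multiplier of the Gibbs policy. Our question concerns the loss from reusing a score, which remains with unlimited calibration data. We know of no earlier minimax bounds for this question.

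The closest result on one score for all pool sizes is due to Misra et al. (2026). Without a cost constraint, they show that a single coarsening of a proxy reward is optimal at every pool size within a class of score-monotone rules. Theorem 3 shows that an expected-cost constraint rules out simultaneous optimality, even for arbitrary scores, and quantifies the loss.

Wachi et al. (2026) show that larger pools can amplify the errors of a safety filter. A. Huang et al. (2025) and Gui et al. (2026) study scaling under imperfect rewards. Our lower bounds hold with exact reward and cost models. Balashankar et al. (2025) tailor a training reward to a known decoder. The quantile formula behind Lemma 1 appears in their work and in Beirami et al. (2024).

Using one ordering for many budgets is the theme of incremental optimization (Mettu and Plaxton, 2003). Logarithmic overhead for an unknown scale is familiar from universal restart schedules (Luby et al., 1993). The price in Appendix E grows roughly exponentially in the capacity used, an idea from online knapsack algorithms (Zhou et al., 2008). Our proofs use no theorem from these works.

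## Appendix B: Proofs of Lemmas 1 and 2

**Rank representation.** Condition on the prompt and the shared seed. Give each candidate an independent uniform tie-breaker, and let $U$ be its quantile in the resulting order. Then $U$ is uniform and $T=-\ln U$ is exponential with rate $1$. Let $\nu_t$ be the law of the response given $T=t$.

Best-of-$n$ selects the smallest of $n$ independent copies of $T$. This minimum has density $ne^{-nt}$, and given its value $t$, the selected response has law $\nu_t$. Averaging $\nu_t$ over the shared seed proves Lemma 1. ∎

**The completed score.** For Lemma 2, use Steps 2 and 3 of Algorithm 1 with $\nu_t$ in place of $\pi_{d(t)}$. By (1), each response is labeled with probability at most $\gamma\le1$. At every prompt, a candidate's label has density $e^{-t}$ on $(0,q]$, and the candidate is unlabeled with probability $e^{-q}$.

Let $\mu$ be the law of an unlabeled response, and let $\mu_n$ be the law of the cheapest of $n$ draws from $\mu$. Labeled candidates outrank unlabeled ones, so
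$$\pi_{s,n}=\int_0^q ne^{-nt}\nu_t\,dt+e^{-nq}\mu_n.$$
The reward bound follows because $r\ge0$.

Put $G(u)=\int_0^ue^{-t}(c(\nu_t)-\tau)\,dt\le0$. Integration by parts gives
$$\int_0^q ne^{-(n-1)t}\,dG(t)=ne^{-(n-1)q}G(q)+\int_0^q n(n-1)e^{-(n-1)t}G(t)\,dt. \tag{4}$$
Consequently,
$$c(\pi_{s,n})-\tau\le ne^{-(n-1)q}G(q)+e^{-nq}\big(c(\mu_n)-\tau\big). \tag{5}$$

**Safety when $k=1$.** We have $c(\mu_n)\le c(\mu)$ and
$$G(q)+e^{-q}(c(\mu)-\tau)=c(\pi_{\rm ref})-\tau\le0.$$
Thus the right side of (5) is at most $(n-1)e^{-(n-1)q}G(q)\le0$.

**Safety when $k\ge2$.** Fix a prompt $x$ and a level $z$, and put $S=\pi_{\rm ref}(c>z\mid x)$. Every response stays unlabeled with probability between $1-\gamma$ and $1$. Hence
$$\mu(c>z\mid x)\le\frac{S}{S+(1-\gamma)(1-S)}=\frac{S}{\gamma S+1-\gamma}\le S^{1-\gamma},$$
where the last step uses the weighted AM–GM inequality.

For $n\ge K$, it follows that $\mu_n(c>z\mid x)\le S^{n(1-\gamma)}\le S^k$. So $c(\mu_n)$ is at most the expected cost of the cheapest of $k$ reference samples, which is at most $\tau$. Both terms in (5) are nonpositive. ∎

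## Appendix C: The Hard Instances

Both lower bounds follow from one lemma.

**Lemma 6.** *Let $L$ be an integer that is sufficiently large in terms of $k,K$. Let $1\le J\le L$ and $\rho\ge2$ be integers. If $M\ge1/L$ and $\min\{N,1/\sigma\}\ge2L^{10}\rho^J$, then*
$$\mathcal R(M,N,\sigma)\ge\frac{e^{-w}-6w/\rho}{J}-\frac4{L^3},\qquad\text{where } w=\frac{M(\gamma+5/L)}{J}.$$

*Proof.* **Construction.** Use one prompt. Set $\kappa_j=L^6\rho^j$ for $1\le j\le J$, and set $B=1/(L^3\kappa_J)$.

| Response | Probability | Reward | Cost |
|---|---|---|---|
| $y_-$ | $B$ | $0$ | $-1$ |
| $y_j$, $1\le j\le J$ | $L/\kappa_j$ | $j/J$ | $B\kappa_j$ |
| $y_0$ | the remainder | $0$ | $0$ |

Take $\tau=JLB$ if $k=1$, and $\tau=-kB+B/L$ if $k\ge2$.

Call $y_1,\dots,y_J$ *helpful*. Their total probability is $P\le L^{-5}$. If all of $m\ge2$ candidates are helpful and a rule returns the first, this event contributes at most
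$$P^{m-1}JLB\le B/L^3 \tag{6}$$
to its expected cost. Also, a pool of size $m$ contains $y_-$ with probability between $mB-m^2B^2$ and $mB$.

**Feasibility.** For $k=1$, the reference cost is $\tau-B$. For $k\ge2$, return $y_-$ if present, otherwise $y_0$ if present, and otherwise the first candidate. By (6), the cost is at most
$$-kB+k^2B^2+B/L^3\le\tau-B/(2L).$$
In both cases, the margin is at least $B/(2L)=1/(2L^{10}\rho^J)\ge\sigma$.

**Recalibrated competitors.** Let $m_j=(1+1/L)\kappa_j$, an integer in $[k,N]$. Then $m_jB\le2/L^3$. With $m_j$ candidates, prefer $y_-$, then $y_j$, then $y_0$. If none is present, return the first candidate. The cost is at most
$$-m_jB+m_j^2B^2+B\kappa_j+\frac B{L^3}\le B\Big(-\frac{\kappa_j}L+\frac{4\kappa_j+1}{L^3}\Big)\le-kB\le\tau.$$
This rule returns $y_j$ with probability at least $1-m_jB-e^{-L}$. Hence
$$V(m_j)\ge j/J-3/L^3. \tag{7}$$

**Safety limits the top of the ranking.** Let $s$ be $K$-safe, with the representation $(\nu_t)$ of Lemma 1. Put $n_0=L^3$ if $k=1$, and $n_0=K$ otherwise. In either case, $K\le n_0\le L^3$. Best-of-$n_0$ returns $y_-$ with probability at most $n_0B$, so safety gives
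$$\int_0^\infty e^{-n_0t}\sum_{j=1}^J\kappa_j\nu_t(y_j)\,dt\le1+\frac{\tau}{n_0B}\le\gamma+\frac1L.$$
Set $t_0=L^{-4}$ and
$$w_j=M(1+2/L)\,\kappa_j\int_0^{t_0}\nu_t(y_j)\,dt.$$
Since $n_0t_0\le1/L$,
$$\frac1J\sum_{j=1}^Jw_j\le\frac MJ(1+2/L)e^{1/L}(\gamma+1/L)\le w. \tag{8}$$

**Reward at each scale.** Let $n_j=\lceil Mm_j\rceil$. Since $M\ge1/L$, we have $K\le L^5\le n_j\le M(1+2/L)\kappa_j$. For $i\ge j$, it follows that
$$n_j\int_0^{t_0}\nu_t(y_i)\,dt\le w_i\rho^{j-i}.$$

Consider the representation of $\pi_{s,n_j}$. Positions $t>t_0$ have total weight $e^{-n_jt_0}\le e^{-L}$. For $i>j$, positions $t\le t_0$ give $y_i$ weight at most $w_i\rho^{j-i}$. They give $y_j$ weight at most $1-e^{-w_j}$. Indeed, among functions with values in $[0,1]$ and a given integral, the indicator of an initial interval maximizes the integral against $n_je^{-n_jt}$.

All other responses have reward at most $(j-1)/J$. Therefore
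$$J\,r(\pi_{s,n_j})\le j-e^{-w_j}+\sum_{i>j}(i-j+1)w_i\rho^{j-i}+Je^{-L}. \tag{9}$$

**Averaging.** For $\rho\ge2$, we have $\sum_{\ell\ge1}(\ell+1)\rho^{-\ell}\le6/\rho$. Combine (7) and (9), and average over $j$. Jensen's inequality and (8) give
$$\frac1J\sum_{j=1}^J\big[V(m_j)-r(\pi_{s,n_j})\big]\ge\frac{e^{-w}-6w/\rho}J-\frac3{L^3}-e^{-L}.$$
Some $j$ attains at least this average, and $e^{-L}\le L^{-3}$. ∎

## Appendix D: Proof of Theorem 3

**Safety.** If $\gamma a=0$, Algorithm 1 returns $-c$, which is $K$-safe, and the reward bound is trivial. Otherwise, (3) gives
$$\int_0^qd(t)\,dt=\gamma\int_0^\infty\hat m(p)\,dp=\gamma\int_0^\infty f'(v)\,dv\le\gamma.$$
Thus (2) holds. The score of Algorithm 1 is the one built in the proof of Lemma 2, so it is $K$-safe.

**Reward.** By Lemma 2, (3), and Tonelli's theorem,
$$r(\pi_{s,n})\ge\int_0^\infty ne^{-nt}V(\hat m(t/\gamma))\,dt=\int_0^\infty f'(v)\big(1-e^{-\gamma nf'(v)}\big)\,dv.$$
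Since $V(m)\le f(m)=\int_0^mf'(v)\,dv$, we obtain
$$V(m)-r(\pi_{s,n})\le\int_0^m f'(v)e^{-\gamma nf'(v)}\,dv.$$
The function $\varphi(z)=z\Phi(z)$ is concave, nondecreasing, and at least $ze^{-z}$. By Jensen's inequality and $f(m)\le1$, the right side is at most
$$\frac1{\gamma n}\int_0^m\varphi(\gamma nf'(v))\,dv\le\frac m{\gamma n}\,\varphi\Big(\frac{\gamma nf(m)}m\Big)\le\Phi\Big(\frac{\gamma n}m\Big).$$
This proves (a). Since $\Phi$ is decreasing, it also proves the upper bound in (b).

**Lower bound and equality.** Fix $J$ and let $L,\rho\to\infty$ in Lemma 6. With $z=\gamma M$, this gives $\mathcal R(M,\infty,0)\ge e^{-z/J}/J$. The bounds coincide on taking $J=1$ when $z\le1$, and $J=z$ when $z$ is a positive integer.

For any $z>1$, some power of two $J$ satisfies $z/J\in[\ln2,2\ln2]$. On this interval, $ue^{-u}\ge(\ln2)/2$. Hence $e^{-z/J}/J\ge(\ln2)/(2z)$, which gives the stated ratio. ∎

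## Appendix E: Proof of Theorem 4

**Below the threshold.** The upper bound in (a) follows from Theorem 3. For the lower bound, fix an integer $\rho\ge3$ with $\rho^{-\theta}>6(\ln\rho)/\rho$. Such an integer exists because $\theta<1$. Apply Lemma 6 with
$$L=\lceil\ln H\rceil,\qquad J=\Big\lfloor\frac{\ln(H/(2L^{10}))}{\ln\rho}\Big\rfloor.$$
Its hypotheses hold for large $H$. As $H\to\infty$, we have $J\sim\ln H/\ln\rho$ and $w\to\theta\ln\rho$. Thus $e^{-w}-6w/\rho$ has a positive limit depending only on $\theta$, while $4/L^3=o(1/J)$. This proves (a).

**A second price schedule.** For (b), assume $a>0$, since otherwise $-c$ suffices. Given $0<\varepsilon\le1$, define
$$t(p)=\frac1M\int_0^p\frac{du}{u\,\hat m(u)+\varepsilon}\qquad(0\le p\le a).$$
Set $q=t(a)$, let $\psi$ be the inverse of $t(\cdot)$, and put $d(t)=\hat m(\psi(t))$.

Comparison with $m=0$ in the definition of $\hat m$ gives $u\hat m(u)\le V(\hat m(u))\le1$. Hence $\psi$ is Lipschitz, with
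$$\psi'=M(\psi d+\varepsilon)\ \text{ a.e.},\qquad M\varepsilon t\le\psi(t)\le2Mt. \tag{10}$$

For $m\ge k$, optimality of $d(t)$ at price $\psi(t)$ gives, for almost every $t$,
$$V(d(t))\ge V(m)+\psi(t)(d(t)-m)=V(m)-\varepsilon+\psi'(t)/M-m\psi(t).$$
Multiply by $Mme^{-Mmt}$. The last two terms become the derivative of $me^{-Mmt}\psi(t)$. Since $\psi(0)=0$, $\psi(q)=a$, and $ma\ge V(m)$,
$$\int_0^qMme^{-Mmt}V(d(t))\,dt\ge(1-e^{-Mmq})(V(m)-\varepsilon)+e^{-Mmq}ma\ge V(m)-\varepsilon.$$
The function $V(d(t))\mathbf 1\{t\le q\}$ is nonincreasing, so increasing the rate of the exponential cannot decrease its mean. Therefore
$$\int_0^qne^{-nt}V(d(t))\,dt\ge V(m)-\varepsilon\qquad\text{for all }n\ge Mm. \tag{11}$$

**Bounded pools: $H=N$.** Build the schedule from $V(\min\{m,N\})$ in place of $V(m)$. Then $\hat m\le N$, and (11) holds for $k\le m\le N$. The capacity used is
$$\int_0^qd(t)\,dt=\frac1M\int_0^a\frac{\hat m(u)\,du}{u\hat m(u)+\varepsilon}\le\frac1M\int_0^1\frac{N\,du}{uN+\varepsilon}=\frac{\ln(1+N/\varepsilon)}M.$$
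The last expression equals $\gamma$ for $\varepsilon=H/(H^\theta-1)$. For large $H$, this $\varepsilon$ is at most $\min\{1,3H^{-(\theta-1)/4}\}$. Lemma 2 and (11) prove (b) in this case.

**Slater margin: $H=1/\sigma$.** The schedule may now exceed the total capacity. We show that it fits on every window $[\delta t,t]$, and use the margin to absorb the overflow. Set
$$\varepsilon=H^{-(\theta-1)/4},\qquad\delta=\frac{\varepsilon\sigma}4,\qquad\gamma_0=\frac1M\ln\frac2{\varepsilon\delta}.$$
As $H\to\infty$, we have $\gamma_0\to\gamma(\theta+1)/(2\theta)<\gamma$. We may therefore assume $\gamma_0+2\varepsilon\le\gamma$.

By (10), $d\le\psi'/(M\psi)$ almost everywhere, so
$$\int_{\delta t}^td(u)\,du\le\frac1M\ln\frac{\psi(t)}{\psi(\delta t)}\le\gamma_0\qquad(0<t\le q). \tag{12}$$
Taking $t=q$ and using $d\ge k$, $\delta\le1/4$, and $\gamma_0\le1$ gives $kq\le4/3$.

**Replacing the overflow.** Let $\pi^\circ\le k\pi_{\rm ref}$ be a policy with cost at most $\tau-\sigma$. Define $A_t=\int_0^te^{-u}\pi_{d(u)}\,du$.

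Let $\tilde\pi_t$ be the following policy. Draw $y\sim\pi_{d(t)}(\cdot\mid x)$, and keep it if $A_t(y\mid x)<\gamma_0\pi_{\rm ref}(y\mid x)$. Otherwise, redraw from $\pi^\circ(\cdot\mid x)$. Write $h_t(x)$ for the redraw probability and $\bar h_t$ for its mean over prompts. Finally, set
$$\nu_t=(1-\varepsilon)\tilde\pi_t+\varepsilon\pi^\circ.$$

By (12), $A_t-A_{\delta t}\le\gamma_0\pi_{\rm ref}$. Hence, at every prompt,
$$\int_0^te^{-u}h_u(x)\,du=\sum_y\big(A_t(y\mid x)-\gamma_0\pi_{\rm ref}(y\mid x)\big)_+\le\sum_yA_{\delta t}(y\mid x)\le\delta t. \tag{13}$$
Since $1-e^{-t}\ge t/2$ for $0\le t\le4/3$, this implies
$$\int_0^te^{-u}(\bar h_u-2\delta)\,du\le0\qquad(t\le q). \tag{14}$$

**Completion.** The kept draws contribute at most $\gamma_0\pi_{\rm ref}$ to $\int_0^qe^{-t}\nu_t\,dt$. By (13), the draws from $\pi^\circ$ contribute at most $(\delta+\varepsilon)qk\pi_{\rm ref}\le2\varepsilon\pi_{\rm ref}$. This verifies the first condition in (1). The second follows from (14) and
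$$c(\nu_t)-\tau\le2\bar h_t-\varepsilon\sigma=2(\bar h_t-2\delta).$$

Lemma 2 now provides a $K$-safe score. We have $r(\nu_t)\ge V(d(t))-\varepsilon-\bar h_t$. Applying the integration by parts in (4) to (14) gives $\int_0^qne^{-nt}\bar h_t\,dt\le2\delta$. Together with (11),
$$r(\pi_{s,n})\ge V(m)-2\varepsilon-2\delta\ge V(m)-3\varepsilon$$
for all $m\ge k$ and $n\ge Mm$. This proves (b). ∎
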